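# A Short Convergence Proof for Dynamic Anomalography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic anomalies in backbone networks can be tracked from incomplete link loads by an online estimator of Mardani, Mateos, and Giannakis, which alternates a Lasso step with a recursive least-squares update of the nominal traffic subspace. Their main theorem states that the gradient of the empirical cost at the subspace iterates vanishes almost surely. This paper gives a short, self-contained proof. The subspace update is exactly a stochastic gradient step with a matrix gain, and the expected cost plus a multiple of the trace of this gain decreases on average. The only probabilistic limit theorem needed is the ordinary strong law of large numbers, and the Lasso solution need not be unique. A brief further argument also removes the hypotheses of bounded iterates and strong convexity. This extension matters because those two hypotheses turn out to be almost surely incompatible.

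**Index Terms:** Traffic anomalies, subspace tracking, recursive least squares, almost sure convergence.

## I. Introduction

The load on a backbone link superimposes many origin-to-destination flows. Nominal traffic is close to low rank, whereas anomalies are sparse. Mardani, Mateos, and Giannakis [10] used these two properties to build an online anomaly tracker. Their main theoretical result [10, Prop. 3] is that its subspace iterates are asymptotically stationary for the batch problem, almost surely (a.s.).

The proof in [10] adapts the analysis of online dictionary learning in [9]. It first establishes Lipschitz continuity of the Lasso solution and stability of the iterates. Donsker's theorem and quasi-martingale convergence then show that a surrogate cost converges. Finally, the gap between the surrogate and the target cost is shown to vanish, and this is transferred to gradients. A streamlined general version is [8, Prop. 3.3], which still requires quasi-martingales and a rate in the uniform law of large numbers. Related frameworks appear in [11] and in [7], where strong convexity is relaxed by modifying the algorithm. Another route treats the parameters of the surrogate by stochastic approximation theory [3], [6].

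The proof given here works directly with the expected cost and never estimates the surrogate gap. Its starting point is that recursive least squares (RLS) is a second-order stochastic gradient method. This observation is classical. It appears in [9, Sec. 3.5] for a simplified model and, closest to the present setting, in [5, Sec. III-C] for subspace tracking without anomalies, where convergence is inferred by appeal to general stochastic gradient results. The obstacle is that the RLS gain depends on the current datum, so the step is biased. Since the gain decreases monotonically, both this bias and the second-order error can be charged to the drop in its trace. Telescoping the changes of a monotone gain is familiar from the analysis of adaptive gradient methods; see, e.g., [4].

After the tracker is recalled (Section II), the theorem is derived from two elementary lemmata (Section III). Section IV, which that derivation does not need, shows that only two of the five original assumptions are required. Section V concludes, and the lemmata are proved in the Appendix.

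*Notation:* A prime denotes transposition, $\otimes$ the Kronecker product, and $\langle\cdot,\cdot\rangle$ the trace inner product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. An $L\times\rho$ matrix is identified with its stacked columns whenever an $L\rho\times L\rho$ matrix acts on it. A function $\varphi$ with $K$-Lipschitz gradient obeys the descent inequality

$$\varphi(P+D)\le\varphi(P)+\langle\nabla\varphi(P),D\rangle+\tfrac K2\|D\|_F^2. \tag{1}$$

## II. Preliminaries and Problem Statement

The datum at time $t$ consists of link loads $y_t\in\mathbb R^L$, a diagonal $0/1$ matrix $\Omega_t$ marking the observed links, and a routing matrix $R_t\in\mathbb R^{L\times F}$. Fix $\lambda_*>0$ and $\lambda_1\ge0$. For a subspace matrix $P\in\mathbb R^{L\times\rho}$, coefficients $q\in\mathbb R^\rho$, and anomalies $a\in\mathbb R^F$, let

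$$g_t(P,q,a):=\tfrac12\|\Omega_t(y_t-Pq-R_ta)\|^2+\tfrac{\lambda_*}{2}\|q\|^2+\lambda_1\|a\|_1$$

and $\ell_t(P):=\min_{q,a}g_t(P,q,a)$. The minimum is attained, by coercivity if $\lambda_1>0$ and by least squares if $\lambda_1=0$. The target cost is

$$C_t(P):=\frac1t\sum_{\tau=1}^t\ell_\tau(P)+\frac{\lambda_*}{2t}\|P\|_F^2. \tag{2}$$

Up to the factor $1/t$, this is the cost of the batch problem (P3) in [10], minimized over all coefficients and anomalies.

The tracker is Algorithm 2 of [10] with forgetting factor $\beta=1$. From a matrix $P[0]$ chosen independently of the data, it computes

$$\{q[t],a[t]\}\in\arg\min_{q,a}g_t(P[t-1],q,a),\qquad P[t]=\arg\min_P\hat C_t(P), \tag{3}$$

where ties are broken by any measurable rule, and

$$\hat C_t(P):=\frac1t\sum_{\tau=1}^t g_\tau(P,q[\tau],a[\tau])+\frac{\lambda_*}{2t}\|P\|_F^2. \tag{4}$$

The problem is to show that $\nabla C_t(P[t])\to0$. This is the sense in which [10] describes the iterates as asymptotically stationary for (P3).

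## III. Convergence of the Anomaly Tracker

### A. Main result

Write $C(P):=\mathbb E[\ell_1(P)]$ for the expected cost.

**Proposition 1.** *Suppose that: a1) the data $(\Omega_t,y_t,R_t)$ are independent and identically distributed; a2) $\|\Omega_ty_t\|\le B$ for all $t$ and some constant $B>0$; a3) the iterates $P[t]$ stay in a compact set; and a4) $\nabla^2\hat C_t\succeq cI$ for all $t$ and some $c>0$. Then $\nabla C_t(P[t])\to0$ a.s. Moreover, $\nabla C(P[t])\to0$ a.s., so every limit point of the iterates is stationary for $C$.*

This contains [10, Prop. 3], whose fifth assumption, uniqueness of the Lasso solution, has been dropped. Assumption a1) covers the fixed routing of (P3). The statement in [10] names only $\Omega_t$ and $y_t$, but its proof likewise uses that $\ell_{t+1}$ is independent of the past and distributed as $\ell_1$.

The compact set and the constant $c$ may depend on the sample path. More precisely, under a1) and a2), the conclusions hold a.s. on the event where a3) and a4) hold. Section IV returns to these two assumptions.

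### B. Proof of Proposition 1

Divide $y_t$, $a$, and $\lambda_1$ by $\lambda_*$, and divide $P$ and $q$ by $\sqrt{\lambda_*}$. This gives the same problem with $\lambda_*=1$ and all costs divided by $\lambda_*^2$. Hence $\lambda_*=1$ is assumed for the rest of the paper.

The first lemma, proved in Appendix A, shows that the losses are smooth on the whole space.

**Lemma 1.** *Under a2), $\ell_t$ is differentiable and $0\le\ell_t\le B^2/2$. If $\{q,a\}$ minimizes $g_t(P,\cdot,\cdot)$ and $r:=\Omega_t(y_t-Pq-R_ta)$, then*

$$\|r\|^2+\|q\|^2\le B^2,\qquad q=P'r,\qquad \nabla\ell_t(P)=-rq'. \tag{5}$$

*The gradient is bounded by $B^2/2$ and is $2B^2$-Lipschitz, both in Frobenius norm.*

By dominated convergence, $\nabla C=\mathbb E[\nabla\ell_1]$, so $C$ satisfies the same bounds. Let $\mathcal F_t$ be generated by $P[0]$ and the first $t$ data, and define

$$H_t:=t\nabla^2\hat C_t=I+\sum_{\tau=1}^t (q[\tau]q'[\tau])\otimes\Omega_\tau,\qquad M_t:=H_t^{-1},\qquad d_t:=\nabla C(P[t]).$$

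The second lemma, proved in Appendix B, gives the gradient step and the quantity that it decreases.

**Lemma 2.** *Under a1) and a2), for all $t\ge1$,*

$$P[t+1]=P[t]-M_{t+1}\nabla\ell_{t+1}(P[t]), \tag{6}$$

*and $V_t:=C(P[t])+2B^4\operatorname{tr}(M_t)$ satisfies*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-d_t'M_td_t. \tag{7}$$

What remains is a standard closing argument for gradient methods; cf. [1], [2]. Put $x_t:=\|d_t\|_F$. The variables $V_t$ are nonnegative and bounded, and $H_t\preceq(1+B^2)tI$ by (5). Taking expectations in (7) and summing gives $\mathbb E\big[\sum_t x_t^2/t\big]\le(1+B^2)\mathbb E[V_1]$. Therefore

$$\sum_{t\ge1}\frac{x_t^2}{t}<\infty\quad\text{a.s.} \tag{8}$$

By a4), $\|M_t\|\le1/(ct)$. Lemma 1 and (6) then give $|x_{t+1}-x_t|\le B^4/(c(t+1))$, so

$$|x_{t+1}^3-x_t^3|\le\frac{3B^4}{2c}\cdot\frac{x_t^2+x_{t+1}^2}{t+1}.$$

The right-hand side is summable by (8). Thus $x_t$ converges, and (8) forces its limit to be zero. This proves $\nabla C(P[t])\to0$.

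By the strong law of large numbers, a.s. $\nabla C_t(P)\to\nabla C(P)$ for every $P$ with rational entries. All these gradients are $(2B^2+1)$-Lipschitz, so the convergence is uniform on every compact set. With a3), it follows that $\nabla C_t(P[t])\to0$. ∎

## IV. Further Convergence Issues

Neither lemma uses a3) or a4). This section removes both assumptions and then explains why doing so is important.

Two textbook facts are used [13]. First, a nonnegative supermartingale converges a.s. Second, martingale differences with $|X_\tau|\le b$ satisfy the Azuma–Hoeffding bound

$$\Pr\Big(\Big|\frac1t\sum_{\tau=1}^tX_\tau\Big|>t^{-1/4}\Big)\le2\exp\Big(-\frac{\sqrt t}{2b^2}\Big). \tag{9}$$

### A. Dispensing with compactness and strong convexity

**Proposition 2.** *Under a1) and a2) alone, $\nabla C_t(P[t])\to0$ a.s.*

*Proof.* By (7), $V_t$ is a nonnegative supermartingale. Since $\operatorname{tr}(M_t)$ is nonincreasing, $C(P[t])$ converges a.s. to some $C_\infty$.

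By (3), $t\hat C_t(P[t])\le t\hat C_t(P[t-1])$. The right-hand side equals $(t-1)\hat C_{t-1}(P[t-1])+\ell_t(P[t-1])$, where for $t=1$ the first term is read as $\|P[0]\|_F^2/2$. Induction gives the last inequality in

$$\frac1t\sum_{\tau=1}^t\ell_\tau(P[t])\le C_t(P[t])\le\hat C_t(P[t])\le\frac1t\sum_{\tau=1}^t\ell_\tau(P[\tau-1])+\frac{\|P[0]\|_F^2}{2t}, \tag{10}$$

and the other two hold by definition. In particular, $\|P[t]\|_F^2\le B^2t+\|P[0]\|_F^2$.

Both ends of (10) tend to $C_\infty$ a.s. For the right end, apply (9) and the Borel–Cantelli lemma to $X_\tau=\ell_\tau(P[\tau-1])-C(P[\tau-1])$, and note that the averages of $C(P[\tau-1])$ tend to $C_\infty$.

For the left end, apply (9) to $X_\tau=\ell_\tau(P)-C(P)$ at each of the $(2t^2+1)^{L\rho}$ matrices $P$ whose entries are multiples of $1/t$ in $[-t,t]$. The union bound is summable in $t$, so a.s. all these averages are eventually at most $t^{-1/4}$ in magnitude. For large $t$, some grid point lies within $\sqrt{L\rho}/t$ of $P[t]$. Since $\ell_\tau-C$ is $B^2$-Lipschitz, the left end equals $C(P[t])+o(1)$.

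Consequently $h_t:=\hat C_t-C_t$ satisfies $h_t(P[t])\to0$. This function is nonnegative everywhere and has $3B^2$-Lipschitz gradient. As in [8], applying (1) with $D=-\nabla h_t(P)/(3B^2)$ gives $\|\nabla h_t(P)\|_F^2\le6B^2h_t(P)$. Since $\nabla\hat C_t(P[t])=0$,

$$\|\nabla C_t(P[t])\|_F^2\le6B^2h_t(P[t])\to0.\qquad∎$$

### B. Incompatibility of a3) and a4)

**Proposition 3.** *Under a1) and a2), the event that a3) and a4) both hold has probability zero.*

*Proof.* By (5), $\langle\nabla\ell_{t+1}(P[t]),P[t]\rangle=-\|q[t+1]\|^2$. Hence

$$\mathbb E\big[\|q[t+1]\|^2\mid\mathcal F_t\big]=-\langle d_t,P[t]\rangle.$$

On the event in question, the right-hand side tends to zero a.s. by Proposition 1. Apply (9) and the Borel–Cantelli lemma to $X_\tau=\|q[\tau]\|^2-\mathbb E[\|q[\tau]\|^2\mid\mathcal F_{\tau-1}]$. It follows that, a.s. on this event,

$$\|\nabla^2\hat C_t\|\le\frac1t\Big(1+\sum_{\tau=1}^t\|q[\tau]\|^2\Big)\to0,$$

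which contradicts a4). ∎

The cause is that the penalty on $P$ in (2) fades as $1/t$ while the penalty on $q$ does not, so enlarging $P$ and shrinking $q$ is rewarded. Read literally, the hypotheses of [10, Prop. 3], and those of Proposition 1, are therefore met only on a null set. No proof above exploits this fact. Proposition 2 establishes the intended conclusion for every bounded i.i.d. data stream.

**Remark 1 (Initialization).** The rows of $P[t]$ lie in the span of $q[1],\dots,q[t]$, and by (5) the vector $q[t+1]$ lies in the row space of $P[t]$. In exact arithmetic, (3) therefore keeps $P[t]$ of rank at most one for $t\ge1$. The usual RLS initialization removes this restriction by penalizing $\|P-P[0]\|_F^2$ in place of $\|P\|_F^2$. The results cover that variant too. Making the replacement in both (2) and (4) leaves the lemmata and (10) valid, still gives $\|P[t]\|_F=O(\sqrt t)$, and changes $\nabla C_t$ only by $-P[0]/t$.

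## V. Concluding Remarks

The convergence theorem for dynamic anomalography follows from smoothness of the loss and the single inequality (7). The same two facts give the conclusion without bounded iterates, strong convexity, or a unique Lasso solution. The argument relies on the subspace update being an unconstrained quadratic minimization, so it does not replace [8], [9], [11] for constrained problems. As in [10], nothing is asserted about convergence of the iterates themselves, global optimality, or forgetting factors $\beta<1$.

## Appendix

### A. Proof of Lemma 1

The index $t$ is omitted. Comparison with $q=0$, $a=0$ gives

$$\tfrac12\big(\|r\|^2+\|q\|^2\big)\le\ell(P)\le B^2/2,$$

and thus $\|rq'\|_F\le B^2/2$. Since $\Omega r=r$, the optimality conditions are $q=P'r$ and $R'r\in\lambda_1\partial\|a\|_1$.

Take any minimizers $\{q_i,a_i\}$ at $P_i$, with residuals $r_i$, for $i=1,2$. Write $\Delta_P:=P_1-P_2$, and define $\Delta_q,\Delta_a,\Delta_r$ likewise. The definition of $r_i$ and the relation $q_i=P_i'r_i$ yield

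$$\begin{aligned}
\|\Delta_r\|^2&=-\Delta_r'P_1\Delta_q-\Delta_r'\Delta_Pq_2-\Delta_r'R\Delta_a,\\
\|\Delta_q\|^2&=\Delta_r'P_1\Delta_q+r_2'\Delta_P\Delta_q.
\end{aligned}$$

Monotonicity of the subdifferential gives $\Delta_r'R\Delta_a\ge0$. Adding the two identities and using the Cauchy–Schwarz inequality,

$$\|\Delta_r\|^2+\|\Delta_q\|^2\le r_2'\Delta_P\Delta_q-\Delta_r'\Delta_Pq_2\le B\|\Delta_P\|_F\big(\|\Delta_r\|^2+\|\Delta_q\|^2\big)^{1/2}.$$

So $r$ and $q$ are uniquely determined by $P$ and are $B$-Lipschitz, even if $a$ is not unique. (Uniqueness of the Lasso fit is well known [12].) Hence $G(P):=-rq'$ is well defined and $2B^2$-Lipschitz.

Finally, expanding the square gives

$$\ell(P_1)\le g(P_1,q_2,a_2)\le\ell(P_2)+\langle G(P_2),\Delta_P\rangle+\tfrac{B^2}{2}\|\Delta_P\|_F^2.$$

Exchanging the indices and using the Lipschitz bound on $G$ gives a matching lower bound. Thus $\ell(P_1)-\ell(P_2)-\langle G(P_2),\Delta_P\rangle=O(\|\Delta_P\|_F^2)$, which means $\nabla\ell=G$. ∎

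### B. Proof of Lemma 2

Let $r$ be the residual of $\{q[t+1],a[t+1]\}$ at $P[t]$, and set $\Phi:=q[t+1]\otimes\Omega_{t+1}$. By Lemma 1, $u:=\nabla\ell_{t+1}(P[t])=-\Phi r$. The quadratic function

$$(t+1)\hat C_{t+1}=t\hat C_t+g_{t+1}(\cdot,q[t+1],a[t+1])$$

has Hessian $H_{t+1}$. Its gradient at $P[t]$ is $u$, because $\nabla\hat C_t(P[t])=0$. One Newton step reaches its minimizer, which proves (6).

Let $S:=H_{t+1}-H_t=\Phi\Phi'$. From $M_t-M_{t+1}=M_{t+1}SM_t=M_tSM_{t+1}$ one obtains

$$M_t-M_{t+1}=M_{t+1}(S+SM_tS)M_{t+1}\succeq M_{t+1}\Phi\Phi'M_{t+1}\succeq0.$$

The drop in trace $\delta:=\operatorname{tr}(M_t-M_{t+1})$ therefore controls both the change of gain and the squared step:

$$\|M_t-M_{t+1}\|\le\delta,\qquad \|M_{t+1}u\|^2\le B^2\|M_{t+1}\Phi\|_F^2\le B^2\delta.$$

Now apply (1) to $C$, recalling that $d_t$ and $u$ have norm at most $B^2/2$:

$$\begin{aligned}
C(P[t+1])&\le C(P[t])-d_t'M_tu+d_t'(M_t-M_{t+1})u+B^2\|M_{t+1}u\|^2\\
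&\le C(P[t])-d_t'M_tu+2B^4\delta.
\end{aligned}$$

Equivalently, $V_{t+1}\le V_t-d_t'M_tu$. Both $d_t$ and $M_t$ are $\mathcal F_t$-measurable, and $\mathbb E[u\mid\mathcal F_t]=d_t$ by a1). This proves (7). ∎
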